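\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title[Level crossings of Wigner beta ensembles]{Universal density of level crossings for smooth Wigner beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the matrices $\sum_a t_aW_a$, where the $W_a$ are uncorrelated $n\times n$ Wigner $\beta$ matrices ($\beta=1,2,4$) whose entries have isotropic covariance and moments of all orders. When $t$ ranges over a manifold of the von Neumann--Wigner dimension $d=m-1+\beta m(m-1)/2$, eigenvalues of multiplicity $m$ generically occur at isolated points. For entries with smooth densities we prove a law of large numbers for these crossings. Their number has order $n^{1+d/2}$, and their positions, energies and slopes have an explicit limit which does not depend on the law of the entries. For $m=2$ this is the density predicted by Wilkinson and his collaborators from Gaussian models. Without any smoothness, we prove the same law for the crossings that are nondegenerate up to a small power of $n$.
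\end{abstract}

\maketitle

\section{Introduction}

Random Hermitian matrices serve in mathematical physics as models for the Hamiltonians of complicated quantum systems. According to Dyson's classification \cite{Dyson}, their entries are real, complex or quaternion, and the three cases are labelled by $\beta=1,2,4$. The Gaussian ensembles can be analysed by exact formulas \cite{Forrester,Mehta}, and one expects the answers to persist for Wigner matrices, whose entries are merely independent. For linear spectral statistics, Bai and Yao \cite{BaiYao} proved the central limit theorem when $\beta=1,2$. Yin \cite{Yin} treated $\beta=4$ and gathered the three cases into a single statement. There $\beta$ enters only at second order, since the first order is always the semicircular law.

For the statistics studied here, $\beta$ determines even the order of magnitude. By the theorem of von Neumann and Wigner \cite{vNW}, one has to adjust $\beta+1$ parameters to make two eigenvalues meet. The resulting crossings are the diabolical points of Berry and Wilkinson \cite{BW}. They are called conical intersections in molecular physics and Weyl points in band theory. Wilkinson and Austin \cite{WA}, Walker and Wilkinson \cite{WW}, and Walker, S\'anchez and Wilkinson \cite{WSW} computed their mean density in Gaussian models. Per pair of adjacent levels and per unit volume of parameters, it equals
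\begin{equation}\label{wilk}
C_\beta(\rho\sigma)^{\beta+1},\qquad C_1=\frac\pi3,\quad C_2=\frac{2\sqrt\pi}3,\quad C_4=\frac{16\sqrt2\,\pi^{3/2}}{45},
\end{equation}
where $\rho$ is the density of levels and $\sigma^2$ is the variance of an off-diagonal matrix element of the perturbation. They proposed that this formula is universal.

The results we know of all concern Gaussian matrices. Breiding, Kozhasov and Lerario \cite{BKL} proved that the projective plane spanned by three GOE matrices contains on average exactly $\binom n2$ matrices with a repeated eigenvalue. A mean density for chiral fields is obtained in \cite{chiral}. Shapiro \cite{Shapiro} proved a limit law for the crossings of a GUE pencil at complex values of the parameter, whose total number is deterministic. For real parameters, we are not aware of a proof that the number of crossings is close to its mean, even in the Gaussian case.

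We prove \eqref{wilk} as a law of large numbers for families spanned by Wigner $\beta$ matrices with smooth entries, isotropic covariance and finite moments of all orders. We also prove its analogue for every multiplicity, and we find the law of the shape of a typical crossing. The smoothness condition holds as soon as the entries have a Gaussian component of relative size $n^{-1/2+c_0}$, for some $c_0>0$. If it is dropped, as it must be for random signs, we prove the same law for the crossings that are nondegenerate up to a factor $n^{-c}$, but we do not bound the number of the others. We treat neither the fluctuations of the count nor deterministic perturbations.

The proof compares exact crossings with narrow clusters of eigenvalues at one value of the parameter. The positions of the clusters are found from the loop equation criterion of Bourgade and Huang \cite{BH}. Their slopes are shown to be Gaussian, although the derivative of the family is not independent of the family. Such weak limits give no upper bound for an event of positive codimension. For that purpose we integrate by parts on the variety of degenerate matrices itself, where the multiple eigenvalue behaves as a particle of charge $m$.

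\section{Some Definitions and Main Results}

Let $\F$ be $\R$, $\mathbb C$ or $\mathbb H$, and let $\beta=\dim_\R\F$. We write $\cH_n$ for the real space of $n\times n$ Hermitian matrices over $\F$, with inner product $\langle A,B\rangle=\Re\tr AB$. Eigenvalues and multiplicities are counted over $\F$, so that each matrix has $n$ real eigenvalues. A \emph{standard Gaussian} element of $\cH_m$ has density proportional to $\exp(-\beta\tr X^2/4)$. The semicircular density is $\rho(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$.

Fix $m\ge2$ and put
\[
\nu=\beta m(m-1)/2,\qquad d=\nu+m-1 .
\]
The traceless matrices in $\cH_m$ form a Euclidean space $\cH_m^\circ$ of dimension $d$. Fix also $k>d$ and a smooth compact $d$-dimensional submanifold $\cM$, without boundary, of the unit sphere of $\R^k$. Its volume element is denoted by $dt$.

\begin{definition}
A \emph{Wigner $\beta$ family} is a tuple $\bW=(W_1,\dots,W_k)$ of random matrices $W_a=n^{-1/2}(x^a_{ij})\in\cH_n$ for which the vectors $\bx_{ij}=(x_{ij}^a)_{a\le k}$, $i\le j$, are independent and satisfy the following conditions.
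\begin{itemize}
\item[(a)] $\E\bx_{ij}=0$, and $\sup_{n,i,j}\E|\bx_{ij}|^p<\infty$ for every $p$.
\item[(b)] For $i<j$, the $\beta k$ real coordinates of $\bx_{ij}$ are uncorrelated and have variance $1/\beta$.
\end{itemize}
The laws may depend on $n,i,j$. For $t\in\R^k$ we put $W(t)=\sum_at_aW_a$.
\end{definition}

For a single quaternion matrix, (b) is the second moment condition of \cite{Yin}.

\begin{definition}
A \emph{crossing} is a pair $(t,E)\in\cM\times\R$ such that $E$ is an eigenvalue of $W(t)$ of multiplicity at least $m$. Suppose that the multiplicity is exactly $m$. Let the columns of $U$ be an orthonormal basis of the eigenspace, and let $\tau_1,\dots,\tau_d$ be an orthonormal basis of the tangent space of $\cM$ at $t$. The \emph{slope} of the crossing is
\[
J=\big(\sqrt n\,U^*W(\tau_a)U\big)_{a\le d}\in\cH_m^d .
\]
The traceless parts of its components form a real $d\times d$ matrix $J^\circ$. The crossing is \emph{transversal} if $\det J^\circ\ne0$. It is \emph{$\delta$-regular} if
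\[
|\det J^\circ|\ge\delta\qquad\text{and}\qquad\sum_{\lambda_j\ne E}(\lambda_j-E)^{-2}\le n^2/\delta^2,
\]
where the $\lambda_j$ are the eigenvalues of $W(t)$.
\end{definition}

A function $f(t,E,J)$ is called \emph{invariant} if its value does not depend on the choice of the two bases. For such $f$, define the linear statistic
\[
N_n(f)=n^{-1-d/2}\sum_{\text{transversal crossings}}f(t,E,J).
\]
Let $N_n^\delta(f)$ be the same expression with the sum restricted to $\delta$-regular crossings. Let $\bX$ be a $d$-tuple of independent standard Gaussian elements of $\cH_m$, and put
\[
I(f)=\kappa\int_{\cM}\int_{-2}^2\rho(E)^{d+1}\,\E\big[|\det\bX^\circ|\,f(t,E,\bX)\big]\,dE\,dt,
\]
where
\begin{equation}\label{kappa}
\kappa=\Big(\frac{\pi\beta^2}2\Big)^{\nu/2}\frac{\sqrt m}{m!}\prod_{j=1}^{m-1}\frac{\Gamma(1+j\beta/2)^2}{\Gamma(1+(m+j)\beta/2)} .
\end{equation}
Our main result is the following.

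\begin{thm}\label{th1}
Let $\bW$ be a Wigner $\beta$ family that also satisfies the following condition.
\begin{itemize}
\item[(c)] Each $\bx_{ij}$ has a density $e^{-\Phi_{ij}}$ on $\F^k$ (on $\R^k$ if $i=j$), with $\Phi_{ij}$ of class $C^2$. For some constants $K_0$, $C_p$ and $c_0\in(0,1/2]$, and for all $\xi$ and $p$,
\[
|\nabla\Phi_{ij}(\xi)|+\|\nabla^2\Phi_{ij}(\xi)\|\le(n+|\xi|)^{K_0},\qquad
\big(\E|\nabla\Phi_{ij}(\bx_{ij})|^p\big)^{1/p}\le C_pn^{1/2-c_0}.
\]
\end{itemize}
Then almost surely the crossings are finite in number and transversal. For every bounded continuous invariant $f$,
\[
\E\,|N_n(f)-I(f)|\to0\qquad\text{as }n\to\infty .
\]
\end{thm}

\begin{remark}\label{rem}
Let $\bx$ satisfy (a) and (b), and let $\bg$ be an independent centred Gaussian vector with covariance $\beta^{-1}I$. Then $\bx'=\sqrt{1-\sigma^2}\,\bx+\sigma\bg$ satisfies (a)--(c) whenever $n^{-1/2+c_0}\le\sigma\le1$. Indeed, $\nabla\Phi(\xi)=\beta\sigma^{-1}\E[\bg\mid\bx'=\xi]$, and the Hessian is bounded by $C\sigma^{-2}(1+\E[|\bg|^2\mid\bx'=\xi])$. Chebyshev's association inequality gives $\sigma^2\E[|\bg|^2\mid\bx'=\xi]\le\E|\xi-\sqrt{1-\sigma^2}\,\bx|^2$.
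\end{remark}

The second theorem needs no density.

\begin{thm}\label{th2}
There is $c>0$, depending only on $\beta$ and $m$, with the following property. Let $\bW$ be any Wigner $\beta$ family, and let $\delta_n\to0$ with $\delta_n\ge n^{-c}$. Then $N_n^{\delta_n}(f)\to I(f)$ in probability for every bounded continuous invariant $f$.
\end{thm}

When $m=2$, a crossing is called \emph{peaked}, or of type I, if every nonzero real combination of the components of $J$ has one positive and one negative eigenvalue.

\begin{cor}\label{cor}
Let $m=2$ and assume {\rm(a)--(c)}. The counting measure of the crossings, divided by $n^{(\beta+3)/2}$, converges weakly in probability to $C_\beta\rho(E)^{\beta+2}\,dE\,dt$, with $C_\beta$ as in \eqref{wilk}. If $\cM$ is the unit sphere of $\R^{\beta+2}$, the number of crossings is asymptotic in probability to
\[
n^2\quad(\beta=1),\qquad\frac{128}{45\pi^{3/2}}\,n^{5/2}\quad(\beta=2),\qquad\frac{1024\sqrt2}{1575\pi^{3/2}}\,n^{7/2}\quad(\beta=4).
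\]
For every $\cM$, the proportion of peaked crossings tends in probability to $2^{-(\beta+1)/2}$.
\end{cor}

\section{Proof of Theorem \ref{th1}}

The letter $C$ denotes constants whose values may change. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$, and an event has \emph{high probability} if its complement has negligible probability. We write $X\prec Y$ if, for every $\gamma>0$, we have $|X|\le n^\gamma Y$ with high probability. All our variables have moments bounded by powers of $n$, so these bounds pass to expectations. The norm $\|\cdot\|$ is the operator norm for $n\times n$ matrices and the Euclidean norm on $\cH_m$.

It is enough to treat smooth $f\ge1$ that are constant outside a compact set. Such functions determine weak convergence, and the case $f=1$ supplies uniform integrability. We fix such an $f$.

Let $t\in\cM$. We allow $t$ to depend on $n$, so that all limits below are uniform in $t$. Complete $t$ to an orthonormal basis $t,\tau_1,\dots,\tau_{k-1}$ of $\R^k$, with $\tau_1,\dots,\tau_d$ tangent to $\cM$, and put
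\[
H=W(t),\qquad V_a=W(\tau_a).
\]
Conditions (a)--(c) are preserved by this rotation, and we identify $\bW$ with $(H,V_1,\dots,V_{k-1})$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $u_j\in\F^n$.

The \emph{$l$th cluster} consists of $\lambda_l,\dots,\lambda_{l+m-1}$. Let $U_l$ be an orthonormal frame of the span of the corresponding eigenvectors. Define the centre $E_l$, the matrix $B_l\in\cH_m^\circ$, and the quantities $T_l$ and $J_l$ by
\[
U_l^*HU_l=E_lI+B_l,\qquad T_l=\sum_{j\notin[l,l+m-1]}(\lambda_j-E_l)^{-2},\qquad J_l=(\sqrt n\,U_l^*V_aU_l)_{a\le d}.
\]
The cluster is \emph{$\delta$-isolated} if $T_l\le n^2/\delta^2$ and $n\|B_l\|\le\delta/5$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Choose a smooth radial probability density $\alpha$ on $\cH_m^\circ$ supported in the unit ball, and put $\alpha_\eps(b)=\eps^{-d}\alpha(b/\eps)$. For $0<10\eps\le\delta\le1$, let
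\begin{equation}\label{phi}
\varphi_l=\alpha_\eps(nB_l)\,\chi(\delta^2T_l/n^2),\qquad Q_t^{\delta,\eps}(g)=\frac1n\sum_l\varphi_l\,g(E_l,J_l).
\end{equation}
The clusters with $\varphi_l\neq0$ are $\delta/2$-isolated. They are therefore disjoint, and their centres are at least $\delta/(2n)$ apart.

Put $\eps_n=n^{-c_1}$. The constant $c_1>0$, and after it the constant $c>0$, will be taken small in terms of $\beta$ and $m$. Our substitute for $N_n(f)$ is
\[
\widetilde N_n^\delta(f)=\int_\cM Q_t^{\delta,\eps_n}(g_t^\delta)\,dt,\qquad
g_t^\delta(E,J)=|\det J^\circ|\,\big(1-\chi(|\det J^\circ|^2/\delta^2)\big)f(t,E,J).
\]
We shall prove the following theorem.

\begin{thm}\label{th3}
Let $\bW$ be a Wigner $\beta$ family.
\begin{itemize}
\item[(i)] For $n^{-c}/3\le\delta\le1$, with high probability,
\[
(1-o(1))N_n^{3\delta}(f)\le\widetilde N_n^\delta(f)\le(1+o(1))N_n^{\delta/3}(f).
\]
\item[(ii)] Under {\rm(c)}, almost surely the crossings are finite in number and transversal, and $\limsup_n\E N_n(f)\le I(f)$.
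\item[(iii)] Under {\rm(c)}, for fixed $\delta$, $\widetilde N_n^\delta(f)$ converges in probability to a constant $I_\delta(f)$. Moreover $I_\delta(f)\to I(f)$ as $\delta\to0$.
\end{itemize}
\end{thm}

Parts (i) and (iii) give $\E(I(f)-N_n(f))_+\to0$. Together with (ii), this proves Theorem \ref{th1}. Condition (c) is not used before Subsection \ref{mean}.

\subsection{Bounds for the resolvent and the eigenvectors}

Put $G(z)=(H-z)^{-1}$ and $\langle G\rangle=n^{-1}\tr G$. When $\beta=4$ we use the complex representation of order $2n$. In that case $G_{ij}$ is a $2\times2$ block, and $\tr$ denotes half of the complex trace. The diagonal blocks $G_{ii}=\sum_j|u_j(i)|^2/(\lambda_j-z)$ are scalar. The first lemma is a weak local law. We give the usual bootstrap argument, as in \cite{BK}, in order to cover $\beta=4$.

\begin{lemma}\label{lG}
For fixed $\eta_0>0$, we have $\max_{i,j}|G_{ij}(z)|\prec1$ uniformly for $|\Im z|\ge\eta_0/n$.
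\end{lemma}

\begin{proof}
By Lemma \ref{aLD} we may assume that $z=E+i\eta$ is bounded, with $\eta>0$. Let $M(\eta)=\max(1,\max|G_{ij}|)$. The identity $GG^*=\Im G/\eta$ gives $|\partial_\eta G_{ij}|\le M/\eta$. Hence $M(\eta/s)\le sM(\eta)$ for $s\ge1$.

Fix a small $\gamma>0$. Suppose that $n\eta\ge n^{20\gamma}$ and $M(n^\gamma\eta)\prec1$, so that $M(\eta)\prec n^\gamma$. Put $\Psi=(n^\gamma/n\eta)^{1/2}$. Let $G^{(i)}$ be the resolvent of $H$ with row and column $i$ removed. Schur's formula, Lemma \ref{aLD} and the bound $|\tr G-\tr G^{(i)}|\le C/\eta$ give $G_{ii}^{-1}+z+\langle G\rangle\prec\Psi$. Therefore
\[
1+(z+\langle G\rangle)G_{ii}\prec n^\gamma\Psi\le n^{-8\gamma}.
\]
Averaging over $i$ shows that, with high probability, $|\langle G\rangle|\le C$ and $|z+\langle G\rangle|\ge1/C$. Hence $|G_{ii}|\le C$.

For $j\ne i$, put $q=G_{ii}^{-1}G_{ij}=-\sum_{r\ne i}H_{ir}G^{(i)}_{rj}$. Since $G^{(i)}_{rj}=G_{rj}-G_{ri}q$, Lemma \ref{aLD} gives $|q|^2\prec(1+|q|^2)\Psi^2$. So $|q|\le1$ with high probability, and $M(\eta)\prec1$.

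Starting from $\eta=1$, we reach $\eta=n^{-1+20\gamma}$ in boundedly many steps. It follows that $M(\eta)\prec n^{20\gamma}$ for $\eta\ge\eta_0/n$, and $\gamma$ was arbitrary.
\end{proof}

Call $Z=n^{-1/2}(z_{ij})\in\cH_n$ a \emph{companion} of $H$ if the pairs $(\sqrt nH_{ij},z_{ij})$, $i\le j$, are independent and satisfy (a), and if for $i<j$ every real coordinate of $z_{ij}$ is uncorrelated with every real coordinate of $H_{ij}$. Each $V_a$ is a companion. The next lemma is an analogue for companions of the eigenstate thermalization bound of \cite{CES}.

\begin{lemma}\label{lZ}
Let $Z$ be a companion of $H$, and let $q\ge0$ be fixed. If $|\Im z_r|=1/n$ for all $r$, then all entries of
\begin{equation}\label{word}
n^{-q/2}G(z_0)ZG(z_1)\cdots ZG(z_q)
\end{equation}
are $\prec1$.
\end{lemma}

\begin{proof}
Call \eqref{word} a word of degree $q$. A monomial is a finite product of complex entries of words, and its degree is the sum of their degrees. The conjugate of a monomial is a monomial. It therefore suffices to show that each monomial has expectation $O(n^\gamma)$ for every $\gamma>0$, uniformly in its indices. We use induction on the degree $q$. The case $q=0$ is Lemma \ref{lG}.

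Write out one factor $Z$. The monomial becomes a sum, over the positions $i\le j$, of boundedly many terms of the form $O(1)\,n^{-1/2}\zeta P$. Here $\zeta$ is a real coordinate of $Z_{ij}$, and $P$ is a monomial of degree $q-1$. Apply Lemma \ref{aCum} to the vector $(H_{ij},Z_{ij})$, whose cumulants of order $s$ are $O(n^{-s/2})$.

A derivative in $H_{ij}$ cuts a word into two and preserves the degree. A derivative in $Z_{ij}$ also cuts a word, but it lowers the degree and produces a factor $n^{-1/2}$. For $i\neq j$, the second cumulants involve only derivatives in $Z_{ij}$. By the induction hypothesis, the total contributions are then as follows, up to factors $n^\gamma$.
\begin{itemize}
\item The second cumulants with $i\ne j$ give $n^2\cdot n^{-1/2}\cdot n^{-1}\cdot n^{-1/2}=1$.
\item The second cumulants with $i=j$ give $n\cdot n^{-1/2}\cdot n^{-1}\le1$.
\item The higher cumulants give at most $n^2\cdot n^{-1/2}\cdot n^{-3/2}=1$.
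\end{itemize}

In the remainder, fewer than $q$ factors have positive degree, and their product is $\prec n^{Cq}$ by the trivial norm bound. The other factors are resolvent entries of a matrix in which $H_{ij}$ has been multiplied by a number in $[0,1]$. They are $\prec1$ by Lemma \ref{lG} and the resolvent expansion. The remainder is thus $O(1)$ if we expand to a high enough order.
\end{proof}

Let $C_0$ be the constant of Lemma \ref{aLD}, and define
\[
L(\bW)=\max\Big\{1,\ n(\|H\|-C_0),\ |G_{ij}(z)|,\ n^{-1}\tr\big(\Im G(z)\,Z\,\Im G(z')\,Z\big)\Big\}.
\]
The maximum is over $i,j$, over $z,z'\in[-C_0-1,C_0+1]+i/n$, and over $Z\in\{V_1,\dots,V_{k-1}\}$. Since $\Im G(z)=n^{-1}G(z)G(\bar z)$, the last quantity is a combination of normalized traces of words of degree two. The two lemmas and a net argument give $L\prec1$, simultaneously for all $t$ and all bases. By the resolvent expansion, this remains true if the entries in any one position $(i,j)$ are changed by at most $n^{-1/3}$.

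If $L\le\Lambda\le n$, then $\|H\|\le C_0+1$, and the spectral decomposition gives
\begin{equation}\label{good}
n|u_j(i)|^2\le\Lambda,\qquad n|u_i^*Zu_j|^2\le\Lambda,\qquad\#\{j:\lambda_j\in[E,E+1/n]\}\le2\Lambda
\end{equation}
for all $i,j,E$ and all $Z$ as above.

\subsection{Isolated clusters and the proof of Theorem \ref{th3}(i)}

For $D\in\cH_n$, put $\|D\|_H=n\max_{i,j}|u_i^*Du_j|$.

\begin{lemma}\label{lP}
Assume \eqref{good} with $\Lambda\ge\log n$, and let the $l$th cluster be $\delta$-isolated, where $\delta\le1$. On the ball $\|D\|_H\le(\delta/\Lambda)^C$, the $l$th cluster of $H+D$ is separated from the other eigenvalues. It has a smooth orthonormal frame $U(D)$, with $U(0)=U_l$, such that the functions
\[
nU(D)^*(H+D-E_l)U(D),\qquad n^{-2}T_l(H+D),\qquad\sqrt n\,U(D)^*V_aU(D),
\]
and the rows of $\sqrt n\,U(D)$, have derivatives of order $r\ge0$ bounded by $C_r(\Lambda/\delta)^{C(r+1)}$ with respect to $\|\cdot\|_H$. The differential of the first function at $0$ is $D\mapsto nU_l^*DU_l$.
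\end{lemma}

\begin{proof}
On the circle $|z-E_l|=\delta/(2n)$ we have $\sum_j|\lambda_j-z|^{-1}\le nA$, where $A=C\Lambda^2/\delta$. Measure a matrix by the sum of the moduli of its entries in the basis $(u_j)$. In this norm, $G(DG)^r$ is at most $nA(CA\|D\|_H)^r$. So the Neumann series converges on the circle when $\|D\|_H\le(\delta/\Lambda)^C$, even for $D$ in the complexification of $\cH_n$.

Integration over the circle gives the spectral projection $P(D)$ and the matrix $n(H+D-E_l)P(D)$. Both are holomorphic in $D$, and in the same norm they differ from their values at $0$ by at most $CA^2\|D\|_H$. Take
\[
U(D)=P(D)U_l\big(U_l^*P(D)U_l\big)^{-1/2},
\]
and continue its adjoint holomorphically from real $D$. The coordinates of $U(D)$ in the basis $(u_j)$ have bounded sum of moduli. By \eqref{good}, all the listed functions except $T_l$ are therefore bounded by $C\Lambda$. If $E$ is the centre of the perturbed cluster, then
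\[
T_l(H+D)=\frac1{2\pi i}\oint\frac{\tr(H+D-z)^{-1}}{(z-E)^2}\,dz,
\]
so $n^{-2}|T_l|\le CA/\delta$. Cauchy's estimates give the bounds on the derivatives, after enlarging $C$. The last assertion holds because the differential of $U_l^*U(D)$ vanishes at $0$.
\end{proof}

A matrix $D$ with one unit entry in position $(i,j)$, and its conjugate in position $(j,i)$, has $\|D\|_H\le2\Lambda$. Also, \eqref{good} always holds with $\Lambda$ equal to a power of $n+\sum_a\|W_a\|$. Thus the terms of \eqref{phi} are smooth functions of the entries when $g$ is smooth, and on exceptional events their derivatives are at most polynomially large.

We now prove (i). Take $\Lambda=n^c$, and work on the event that $L\le\Lambda$ for all $t$. Suppose that at $t_0$ the $l$th cluster is $\delta/2$-isolated, with $n\|B_l\|\le\eps_n$ and $|\det J_l^\circ|\ge\delta$. Write $t=\exp_{t_0}(y/\sqrt n)$ with $y\in\R^d$. Then $W(t)-W(t_0)$ is a combination of the $V_a$, with coefficients $O(|y|/\sqrt n)$, and of $H$, with coefficient $O(|y|^2/n)$.

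By Lemma \ref{lP}, there is $A=(\Lambda/\delta)^C$ with the following properties. On $|y|\le1/A$, the functions $b(y)=nB_l$, $J_l$, $nE_l$ and $T_l/n^2$ have first and second derivatives at most $A$. Moreover $b'(0)=J_l^\circ$, and its inverse has norm at most $A$. We choose $c$ so small that $\eps_n\le A^{-6}$.

On the ball $|y|\le A^{-4}$ we have $\|b'(0)^{-1}b'(y)-I\|\le A^{-2}$. By the inverse function theorem, the part of this ball where $\|b\|\le\eps_n$ lies in $|y|\le4A\eps_n$, and $b$ maps it diffeomorphically onto the ball of radius $\eps_n$. It is thus a connected component of the set $\{t:n\|B_l\|\le\eps_n\}$, and it contains exactly one zero of $B_l$. On this component $f$ and $\det J_l^\circ$ are constant up to a factor $1+o(1)$, and $T_l/n^2$ is constant up to an error $o(1)$. A change of variables gives
\[
\int\alpha_{\eps_n}(nB_l)\,|\det J_l^\circ|\,dt=(1+o(1))\,n^{-d/2},
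\]
where the integral is over the component.

Every component that contributes to $\widetilde N_n^\delta(f)$ arises in this way, and its crossing is $\delta/3$-regular. Conversely, every $3\delta$-regular crossing lies in such a component, and both cutoffs equal one there. This proves (i).

\subsection{The positions of the clusters}

\begin{lemma}\label{lS}
For $E\in(-2,2)$, the points $n(\lambda_j-E)$ converge in law to the $\mathrm{Sine}_\beta$ process of intensity $\rho(E)$.
\end{lemma}

\begin{proof}
We check the hypothesis of Lemma \ref{aBH}. Put $\gamma=\pi\rho(E)$, $z_r=E+w_r/(n\gamma)$, $G_r=G(z_r)$ and $s(w_r)=(\langle G_r\rangle+E/2)/\gamma$. Let $F=\prod_{r=2}^ps(w_r)$. If $e$ runs over an orthonormal basis of $\cH_n$, then
\[
1+z_1\langle G_1\rangle=n^{-1}\sum_e\langle H,e\rangle\tr(eG_1).
\]
Choose the basis adapted to the entries, multiply by $F$, and apply Lemma \ref{aCum}. The off-diagonal coordinates $\langle H,e\rangle$ are uncorrelated, with variance $2/(\beta n)$.

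By Lemma \ref{lG} and the identity $GG^*=\Im G/\Im z$, the entries of $G_r$ and of $G_r^2/n$ are $\prec1$. Hence all derivatives of $\tr(eG_1)F$ with respect to the entries are $\prec1$. The terms beyond the second cumulants therefore contribute $\prec n^{-1}n^2n^{-3/2}=n^{-1/2}$. Replacing the diagonal variances by $2/(\beta n)$ costs $\prec n^{-1}$.

The sums over $e$ do not depend on the basis. Computing them in a basis adapted to the eigenvectors gives
\[
\sum_e\tr(eG_1eG_1)=\frac\beta2(\tr G_1)^2+\Big(1-\frac\beta2\Big)\tr G_1^2,\qquad
\sum_e\tr(eG_1)\tr(eG_r^2)=\tr G_1G_r^2 .
\]
We obtain
\[
\E\Big[\Big(1+E\langle G_1\rangle+\langle G_1\rangle^2+\frac{2-\beta}{\beta}\frac{\tr G_1^2}{n^2}\Big)F+\frac2\beta\sum_{r=2}^p\frac{\tr G_1G_r^2}{n^3\gamma}\prod_{q\ne1,r}s(w_q)\Big]=o(1).
\]
Since $\gamma^2=1-E^2/4$, division by $\gamma^2$ gives the hypothesis of Lemma \ref{aBH}.
\end{proof}

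Define clusters and weights $\varphi_l$ for the $\mathrm{Sine}_\beta$ process of intensity $\rho(E)$ by the same formulas as before, with $n=1$. Let $K_{\delta,\eps}(E)$ be their mean total weight per unit length, and put $K_{\delta,\eps}(E)=0$ for $|E|\ge2$. By Lemma \ref{aSine},
\begin{equation}\label{K}
\kappa\rho(E)^{d+1}-C\delta\le K_{\delta,\eps}(E)\le\kappa\rho(E)^{d+1}.
\end{equation}

\begin{lemma}\label{lE}
For fixed $\delta,\eps$ and bounded continuous $h=h(E)$, we have $Q_t^{\delta,\eps}(h)\to\int hK_{\delta,\eps}\,dE$ in $L^1$.
\end{lemma}

\begin{proof}
The weights $\varphi_l$ are bounded. By the semicircular law \cite{BS,YBH}, we may therefore assume that $h$ has compact support in $(-2,2)$.

Cut off the sum defining $T_l$ continuously at distance $S_0/n$ from $E_l$, where $S_0>1$. The centres of the contributing clusters are $\delta/(2n)$ apart. Summing first over the centres and then over $\lambda_j$, we see that $Q_t^{\delta,\eps}(h)$ changes by at most $C_{\delta,\eps}/S_0$. For the limiting process, the corresponding change tends to zero as $S_0\to\infty$, by dominated convergence. So we may use the truncated weights.

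Let $\theta$ be a continuous probability density with compact support. For a configuration $\xi$, let $\Psi(\xi)$ be the sum, over its clusters, of the weight multiplied by the value of $\theta$ at the centre. This function is bounded and vaguely continuous. For fixed $S$,
\[
Q_t^{\delta,\eps}(h)=\int h(E)\,\frac1S\int_0^S\Psi\big(\{n(\lambda_j-E)-s\}_j\big)\,ds\,dE+o(1).
\]
For each $E$, Lemma \ref{lS} shows that the inner average converges in law to the same average for $\mathrm{Sine}_\beta$. That process is ergodic, so the latter average tends in $L^1$ to its mean as $S\to\infty$. Dominated convergence in $E$ finishes the proof.
\end{proof}

\subsection{The slopes of the clusters}

In this subsection, invariance refers to simultaneous conjugation of the components of $J$ by a unitary matrix over $\F$.

\begin{lemma}\label{lJ}
Let $\delta$ be fixed, and let $\eps$ be fixed or equal to $\eps_n$. Let $h(E)$ be smooth and bounded together with its derivatives. If $\psi(J)$ is an invariant real polynomial with $\E\psi(\bX)=0$, then $Q_t^{\delta,\eps}(h\psi)\to0$ in $L^2$.
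\end{lemma}

\begin{proof}
The Ornstein--Uhlenbeck operator of $\bX$ is invertible on centred polynomials, and it commutes with conjugation. Hence $\psi=\frac2\beta\Delta\theta-\langle J,\nabla\theta\rangle$ for an invariant polynomial $\theta$. Put
\[
S_l=h(E_l)\varphi_l\psi(J_l),\qquad\Xi_a=h(E_l)\varphi_l\,U_l\nabla_a\theta(J_l)U_l^*\quad(a\le d).
\]
These do not depend on the frame $U_l$. Regard $\Xi$ as a vector field in the variables $\sqrt nV_1,\dots,\sqrt nV_d$. If $|l-l'|\ge m$, then $U_{l'}^*\Xi_aU_{l'}=0$, so the derivative of $S_{l'}$ along $\Xi$ vanishes. Consequently
\begin{equation}\label{stein}
S_lS_{l'}=\frac2\beta\operatorname{div}(S_{l'}\Xi)-\sum_a\langle\sqrt nV_a,S_{l'}\Xi_a\rangle .
\end{equation}

Let $F$ be a real coordinate of the $(i,j)$ entry of $nS_{l'}\Xi_a$. By Lemma \ref{lP}, the function $F$ and its derivatives of order at most five with respect to the entries are $\prec\eps^{-C}$. A derivative in an entry of some $V_b$ gains a factor $n^{-1/2}$, because the rows of $U_l$ and $U_{l'}$, and their derivatives, are $\prec n^{-1/2}$. We omit the factors $\eps^{-C}$ in the following count.

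The last term of \eqref{stein} is a sum of $O(n^2)$ terms $O(1)\,n^{-1/2}vF$, where $v$ is a real coordinate of $(V_a)_{ij}$. Apply Lemma \ref{aCum}, keeping cumulants of order at most three. By (b), the second cumulants with $i\ne j$ cancel the off-diagonal part of the divergence exactly. The diagonal positions contribute $\prec n^{-1/2}$ to either term of \eqref{stein}. The remainder is also $\prec n^{-1/2}$, and so is the contribution of the third cumulants that carry a derivative in $V$. What is left has the form
\[
n^{-2}\sum_{i<j}O(1)\,\E\,\partial\partial'F,
\]
where $\partial$ and $\partial'$ are derivatives in real coordinates of $H_{ij}$.

Change the sign of the off-diagonal entries in row and column $i$, in all the matrices. This is conjugation by a diagonal sign matrix, and it sends $\partial\partial'F$ to its negative. Now make the same change one position at a time. Each intermediate family satisfies (a) and (b), and each step preserves the first two moments. By Taylor's formula, a step changes $\E\,\partial\partial'F$ by $\prec n^{-3/2}$. There are $n-1$ steps, so $\E\,\partial\partial'F\prec n^{-1/2}$.

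We have shown that $\E S_lS_{l'}\prec\eps^{-C}n^{-1/2}$ for $|l-l'|\ge m$. Since $S_l\prec\eps^{-d}$, the lemma follows if $c_1$ is small.
\end{proof}

Suppose that $Q_t^{\delta,\eps}(h)\to\int hK\,dE$ in $L^1$ for all such $h$, where $K$ is some bounded density with compact support. By Lemma \ref{lJ}, the moments in $J$ then converge in $L^1$ to the Gaussian ones. The restriction to invariant polynomials is harmless, since any polynomial can be averaged over the unitary group. The Gaussian law is determined by its moments, and the higher moments give uniform integrability. Hence
\begin{equation}\label{Qlim}
Q_t^{\delta,\eps}(g)\to\int K(E)\,\E g(E,\bX)\,dE\quad\text{in }L^1
\end{equation}
for every continuous invariant $g$ bounded by a polynomial in $J$. By Lemma \ref{lE}, this applies to fixed $\eps$, with $K=K_{\delta,\eps}$.

\subsection{The mean number of crossings}\label{mean}

From now on we assume (c), and $p$ denotes the density of $\bW$.

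\subsubsection{The Kac--Rice formula}

Let $\Sigma\subset\cH_n$ consist of the matrices having one eigenvalue $E$ of multiplicity $m$, with eigenframe $U$, and $n-m$ simple eigenvalues $\lambda_j$. This is a manifold of codimension $d$, and its normal space is $U\cH_m^\circ U^*$. Every other matrix with an eigenvalue of multiplicity at least $m$ lies in one of finitely many manifolds of higher codimension.

For each $t$, the map $\bW\mapsto W(t)$ is onto. By the parametric transversality theorem, almost surely the map $t\mapsto W(t)$ avoids the latter manifolds and is transversal to $\Sigma$. The crossings then form a compact discrete set. This proves the first assertion of (ii).

Let $\sigma$ be the surface measure of $\Sigma$. On $\Sigma\times\cH_n^{k-1}$, define the measure
\[
d\mu=d\mu_t=n^{-1-d}\,p(\bW)\,d\sigma(H)\,dV .
\]
The coarea formula, applied to the two projections of the manifold $\{(\bW,t):W(t)\in\Sigma\}$, gives
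\begin{equation}\label{KR}
\E N_n(f)=\int_\cM\mu_t(g_t)\,dt,\qquad g_t(E,J)=|\det J^\circ|f(t,E,J).
\end{equation}

For $H\in\Sigma$, put $\xi_j=(\lambda_j-E)^{-1}$, $S=\sum_j\xi_j$ and $T=\sum_j\xi_j^2$. For $B\in\cH_m^\circ$, let $\bW_B$ be obtained from $\bW$ by replacing $H$ with $H+UBU^*$. We consider only
\[
\|B\|\le r_0:=(4T+n^2)^{-1/2}.
\]
Then $\bW_B$ has a cluster with the same $E$, $T$ and $J$, and $(\bW,B)$ is determined by $\bW_B$ and the label of this cluster. By Weyl's integration formula, Lebesgue measure in these coordinates is $\omega(B)\,d\sigma\,dV\,dB$, where
\[
\omega(B)=\prod_j\prod_{q=1}^m(1-\xi_jb_q)^\beta
\]
and $b_1,\dots,b_m$ are the eigenvalues of $B$. Since $\sum b_q=0$ and $|\xi_jb_q|\le1/2$,
\begin{equation}\label{omega}
\exp(-\beta T\|B\|^2)\le\omega(B)\le1 .
\end{equation}
The same formula shows that, for fixed eigenvectors and fixed $V$, the density of $\mu$ in the variables $E$ and $\lambda_j$ is proportional to
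\begin{equation}\label{gas}
p(\bW)\prod_j|\lambda_j-E|^{m\beta}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}

\subsubsection{The score}

Let $Y=-\nabla_H\log p$. For $i<j$, we have $Y_{ij}=\frac12\sqrt n\,\nabla_x\Phi_{ij}$, where $x=\sqrt nH_{ij}$. Integration by parts shows that $\nabla_x\Phi_{ij}-\beta x$ is centred and uncorrelated with $x$. Therefore
\[
Y=\tfrac12\beta nH+n^{3/2-c_0}Z
\]
for a companion $Z$ of $H$. We add this $Z$ to those in the definition of $L$. For our fixed $t$ we still have $L\prec1$. Put $\Lambda=n^{c_0/4}$. Where $L\le2\Lambda$, \eqref{good} gives
\begin{equation}\label{score}
u_i^*Yu_j=\tfrac12\beta n\lambda_i\delta_{ij}+O(n^{1-c_0}\Lambda^{1/2}).
\end{equation}

Let $R=n+\sum_a\|W_a\|$. By (c), there is a constant $K_1$ such that $\log p$ and $L$ have Lipschitz constant at most $R^{K_1}$ on the unit ball around $\bW$. In particular $p$ is almost constant on balls of radius $R^{-K_1}$. By (a), it therefore decays faster than any power of $R$, and all the integrals below are finite.

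\subsubsection{Two integrations by parts}

Put $y_j=u_j^*Yu_j$ and $y_E=\tr U^*YU$. Let $g(E,J)\ge0$ be bounded by a polynomial in $J$, with $|\partial_Eg|\le Cg$. Note that $J$ does not change when only the eigenvalues of $H$ move.

Multiply \eqref{gas} by $g\xi_j$, integrate the derivative in $\lambda_j$, and sum over $j$. Next multiply \eqref{gas} by $gS$ and integrate the derivative in $E$. There are no boundary terms, because $m\beta\ge2$. Using $(\xi_i-\xi_j)/(\lambda_i-\lambda_j)=-\xi_i\xi_j$, we get
\begin{align*}
\Big(m\beta-1+\frac\beta2\Big)\mu(gT)-\frac\beta2\mu(gS^2)&=\mu\Big(g\sum_j\xi_jy_j\Big),\\
\mu(gT)-m\beta\,\mu(gS^2)&=\mu\big(S(gy_E-\partial_Eg)\big).
\end{align*}
The second identity implies
\[
(m\beta-\tfrac12)\mu(gS^2)\le\mu(gT)+C\mu(g(1+y_E^2)).
\]
We insert this into the first. Since $m\beta-1+\beta/2\ge3/2$ and $\beta/(2m\beta-1)\le1/3$, it follows that
\begin{equation}\label{ward}
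\mu\big(g(T+S^2)\big)\le C\mu\Big(g\Big(1+y_E^2+\Big|\sum_j\xi_jy_j\Big|\Big)\Big).
\end{equation}
Taking $g=1$ and using Young's inequality, we obtain the crude bound $\mu(T)\le C\mu(R^{2K_1})$.

\subsubsection{Exceptional points of the variety}

The measure $\mu$ is singular with respect to the law of $\bW$, so estimates that hold with high probability have to be transferred to it. Call a point $\bW\in\Sigma\times\cH_n^{k-1}$ \emph{good} if $L(\bW_B)\le2\Lambda$ for all $\|B\|\le r_0$, and \emph{bad} otherwise.

Consider a segment in this ball on which $L\le2\Lambda$. Its length is at most $2/n$, and its direction is traceless. By \eqref{score}, $\log p$ changes along it by $O(n^{-c_0}\Lambda^{1/2})$. Thus, at good points,
\begin{equation}\label{flat}
p(\bW_B)=(1+o(1))\,p(\bW)\qquad(\|B\|\le r_0).
\end{equation}

Put $r=\min(r_0,R^{-K_1})$. At a bad point, start from any $B$ in the ball and move in a straight line towards a point where $L>2\Lambda$. Stop at the first point $B_1$ where $L\ge2\Lambda$. The values of $p$ at $B$ and $B_1$ are comparable. The part of the ball within distance $r$ of $B_1$ has volume at least $r^d/C$. On it $p$ is still comparable, and $L\ge\Lambda$. By \eqref{omega},
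\begin{equation}\label{bad}
r^dp(\bW_B)\le C\int_{\|B'\|\le r_0}p(\bW_{B'})\,\mathbf 1\{L(\bW_{B'})\ge\Lambda\}\,\omega(B')\,dB'.
\end{equation}
At any point, good or bad, the same inequality holds with $B=0$ and without the indicator. Each matrix has at most $n$ clusters. So integration over $\Sigma\times\cH_n^{k-1}$ shows that, for every $q$,
\[
\mu(r^dR^q)\le C\,\E R^q,\qquad\mu(r^dR^q\mathbf 1_{\rm bad})\le C\,\E[R^q\mathbf 1\{L\ge\Lambda\}].
\]
The first bound is polynomial in $n$, and the second is negligible.

To remove the factor $r^d$, we use H\"older's inequality in the form
\[
\mu(w)\le\mu(r^{-2})^{d/(d+2)}\,\mu\big(r^dw^{(d+2)/2}\big)^{2/(d+2)} .
\]
The crude bound gives $\mu(r^{-2})\le C\mu(R^{2K_1})$. Taking $w=R^{2K_1}$, we conclude that $\mu(r^{-2})\le n^C$, and in particular $\mu(T)\le n^C$. Taking next $w=R^q\mathbf 1_{\rm bad}$, we see that $\mu(R^q\mathbf 1_{\rm bad})$ is negligible for every $q$. By the Cauchy--Schwarz inequality, the bad points make a negligible contribution to the right side of \eqref{ward}.

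\subsubsection{Proof of Theorem \ref{th3}(ii)}

At a good point, \eqref{good} gives $\sum_j|\xi_j|\le C(\sqrt{\Lambda T}+n\Lambda\log n)$. Also $\sum_j\xi_j\lambda_j=n-m+ES$, and $E$ is bounded. Hence, by \eqref{score},
\[
|y_E|\le Cn,\qquad\Big|\sum_j\xi_jy_j\Big|\le Cn(n+|S|+\sqrt T).
\]
Inserting these bounds into \eqref{ward} and using Young's inequality, we arrive at
\begin{equation}\label{key}
\mu(gT/n^2)\le C\mu(g)+o(1).
\end{equation}

Fix $\delta$, and write $\chi_\delta=\chi(\delta^2T/n^2)$. On the support of $\chi_\delta$ we have $\eps/n\le r_0$ and $r\ge R^{-C}$. Let $w(\bW,l)$ be a function of the family and of a cluster, bounded by a power of $R$. We use the coordinates $(\bW,B)$, together with \eqref{omega} and \eqref{flat} at good points and \eqref{bad} at bad points. For fixed $\eps$, and also for $\eps=\eps_n$, this gives
\begin{equation}\label{split}
\E\frac1n\sum_l\varphi_lw(\bW,l)=\int_{\rm good}\chi_\delta\int\alpha_\eps(b)\,w(\bW_{b/n})\big(1+O(\eps^2/\delta^2)+o(1)\big)\,db\,d\mu+o(1).
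\end{equation}
On the right, $w$ is evaluated at the cluster that comes from $E$.

Since $1-\chi_\delta\le\delta^2T/n^2$, estimate \eqref{key} shows that $\mu(g\chi_\delta)\ge(1-C\delta^2)\mu(g)-o(1)$. Apply \eqref{split} with $w=g$ and $\eps=\delta^2$, where $\delta$ is small. We get
\[
\mu(g)\le(1+C\delta^2+o(1))\,\E Q_t^{\delta,\delta^2}(g)+o(1).
\]
Let $n\to\infty$, using \eqref{Qlim} and \eqref{K}, and then let $\delta\to0$. For $g=g_t$ we obtain
\[
\mu_t(g_t)\le\kappa\int\rho(E)^{d+1}\,\E g_t(E,\bX)\,dE+o(1),
\]
uniformly in $t$. By \eqref{KR}, this proves (ii). For $g=1$, the same argument gives $\mu(1)\le C$.

\subsection{Proof of Theorem \ref{th3}(iii)}

It remains to pass from fixed $\eps$ to $\eps_n$. Fix $\delta$, $\eps\le\delta/10$, $\eta>0$ and a bounded continuous function $h(E)$. Put
\[
D=Q_t^{\delta,\eps_n}(h)-Q_t^{\delta,\eps}(h),\qquad\Theta=\max(-1,\min(1,D/\eta)).
\]
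Then $|D|\le\eta+D\Theta$.

We claim that $\Theta(\bW_B)-\Theta(\bW)=o(1)$, uniformly for $\bW$ in the support of $\chi_\delta$ and $\|B\|\le\eps/n$. The cluster at $E$ changes $D$ by $O(\eps_n^{-d}/n)$, and the clusters that overlap it have weight zero. For any other cluster $l'$, the quantities $E_{l'}$ and $B_{l'}$ are unchanged, while $T_{l'}/n^2$ changes by $O((n|E_{l'}-E|)^{-3})$. The centres of the contributing clusters are separated, so these changes have a sum bounded in terms of $\delta$. Thus $D$ changes by $O(\eps_n^{-d}/n)=o(1)$, and the claim follows.

Apply \eqref{split} with $w=h(E_l)\Theta$, once with $\eps_n$ and once with $\eps$. Both main terms equal $\mu(h\chi_\delta\Theta)+o(1)$, so they cancel. Since $\mu(1)\le C$ and $\eta$ is arbitrary,
\[
\limsup_n\E|D|\le C\|h\|_\infty\,\eps^2/\delta^2 .
\]
By Lemma \ref{lE}, the numbers $\int hK_{\delta,\eps}\,dE$ therefore converge as $\eps\to0$. Their limit is $\int hK_\delta\,dE$ for a function $K_\delta$ that satisfies \eqref{K}. Moreover $Q_t^{\delta,\eps_n}(h)$ converges in $L^1$ to this limit.

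So \eqref{Qlim} holds for $\eps=\eps_n$, with $K=K_\delta$, uniformly in $t$. Integration over $\cM$ gives
\[
\widetilde N_n^\delta(f)\to I_\delta(f):=\int_\cM\int K_\delta(E)\,\E g_t^\delta(E,\bX)\,dE\,dt
\]
in $L^1$. By \eqref{K} and dominated convergence, $I_\delta(f)\to I(f)$ as $\delta\to0$. This completes the proofs of Theorems \ref{th3} and \ref{th1}.

\section{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th2}]
As before, we may assume that $f\ge1$ is smooth and constant outside a compact set. Let $\bW'$ be the family of Remark \ref{rem} with $\sigma=n^{-1/3}$. It satisfies (c) with $c_0=1/6$. We compare the two families by Lindeberg replacement, as in \cite{TV}.

Let $n^{-c}/3\le\delta\le1$, and let $\vartheta$ be smooth and bounded together with its derivatives. By Lemma \ref{lP}, the derivatives of $\vartheta(\widetilde N_n^\delta(f))$ of order at most five, with respect to the entries, are $\prec\eps_n^{-C}$. This holds for every family satisfying (a) and (b), even when the entries in one position are multiplied by a number in $[0,1]$.

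Replace $\bx_{ij}$ by $\bx'_{ij}$ one position at a time, and use Taylor's formula with a remainder of order five. Off the diagonal, the first two moments agree. All the other moments of order at most four differ by $O(\sigma^2)$. The total change in $\E\vartheta(\widetilde N_n^\delta(f))$ is therefore
\[
\prec\eps_n^{-C}\big(\sigma^2+n^{1/2}\sigma^2+n^{-1/2}\big),
\]
which tends to zero if $c_1$ is small.

Two consequences follow for $\bW$. First, by Theorem \ref{th3}(iii) for $\bW'$, we have $\widetilde N_n^\delta(f)\to I_\delta(f)$ in probability for fixed $\delta$. Second, put $\delta'=n^{-c}/3$. By Theorems \ref{th3}(i) and \ref{th1} for $\bW'$, we have $(\widetilde N_n^{\delta'}(f)-I(f))_+\to0$ in probability.

Finally, Theorem \ref{th3}(i) for $\bW$ shows that, for fixed $\delta$ and with high probability,
\[
(1-o(1))\widetilde N_n^\delta(f)\le N_n^{\delta_n}(f)\le(1+o(1))\widetilde N_n^{\delta'}(f).
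\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The entries of $\bX^\circ$ are independent Gaussian variables of variance $2/\beta$. By Gram--Schmidt orthogonalization,
\[
\E|\det\bX^\circ|=(4/\beta)^{d/2}\,\Gamma\Big(\frac{d+1}2\Big)\big/\sqrt\pi .
\]
For $m=2$ we have $d=\beta+1$, and multiplication by \eqref{kappa} gives $C_\beta$. The spheres of dimension $2,3,5$ have volumes $4\pi$, $2\pi^2$ and $\pi^3$. The integrals of $\rho^3,\rho^4,\rho^6$ equal $3/(4\pi^2)$, $32/(15\pi^4)$ and $64/(35\pi^6)$. This gives the three totals.

Identify $\cH_2$ isometrically with $\R\times\cH_2^\circ$. The matrix $(x_0,x)$ has eigenvalues $(x_0\pm|x|)/\sqrt2$. The components of $\bX$ span a hyperplane whose unit normal is uniformly distributed. Let $y$ be the modulus of the first coordinate of this normal. Its density is proportional to $(1-y^2)^{d/2-1}$ on $[0,1]$.

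The crossing is peaked exactly when $y^2>1/2$. Moreover $|\det\bX^\circ|$ equals $y$ multiplied by the volume of the parallelepiped spanned by $\bX$, and this volume is independent of $y$. The boundary of the peaked set is null for the limit law. The limiting proportion is therefore
\[
\int_{1/\sqrt2}^1y(1-y^2)^{d/2-1}\,dy\Big/\int_0^1y(1-y^2)^{d/2-1}\,dy=2^{-d/2}.\qedhere
\]
\end{proof}

\section{Appendix}

\begin{lemma}[Standard estimates; see \cite{BS,BK}]\label{aLD}
Let $x_1,\dots,x_n$ be independent centred random vectors of fixed dimension, with uniformly bounded moments of every order. Let $x$ be their concatenation. For a deterministic vector $a$ and a deterministic matrix $A$,
\[
a^{\mathsf T}x\prec|a|,\qquad x^{\mathsf T}Ax-\E x^{\mathsf T}Ax\prec(\tr AA^*)^{1/2}.
\]
Under {\rm(a)} and {\rm(b)}, there is a constant $C_0$ such that $\sup_{|t|=1}\|W(t)\|\le C_0$ with high probability.
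\end{lemma}

The last statement follows from the usual norm bound, applied to each real symmetric or antisymmetric component of each $W_a$.

\begin{lemma}[Cumulant expansion; see \cite{KKP,LP}]\label{aCum}
Let $\xi$ be a real random vector of fixed dimension with all moments finite. Let $F$ be smooth, with derivatives of polynomial growth. Then
\[
\E\xi_1F(\xi)=\sum_{r=0}^{s-1}\frac1{r!}\sum_{a_1,\dots,a_r}\operatorname{cum}(\xi_1,\xi_{a_1},\dots,\xi_{a_r})\,\E\,\partial_{a_1}\cdots\partial_{a_r}F(\xi)+\mathcal R,
\]
where
\[
|\mathcal R|\le C_s\,\E\Big[\big(|\xi|^{s+1}+\E|\xi|^{s+1}\big)\sup_{0\le\theta\le1}|\nabla^sF(\theta\xi)|\Big].
\]
\end{lemma}

Indeed, the identity is exact for polynomials of degree less than $s$, and the bound follows from Taylor's formula at the origin.

\begin{lemma}[A special case of Theorem 1.9 in \cite{BH}]\label{aBH}
Let $\beta>0$ be rational. For each $n$, let $s(w)=b_n+\sum_{j=1}^n(x_j-w)^{-1}$, where $b_n$ is a real constant and the $x_j$ are real random variables. Suppose that, for every $p\ge1$,
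\[
\E\Big[\Big(s(w_1)^2+1+\frac{2-\beta}\beta s'(w_1)\Big)\prod_{r=2}^ps(w_r)+\frac2\beta\sum_{r=2}^p\partial_{w_r}\frac{s(w_1)-s(w_r)}{w_1-w_r}\prod_{q\ne1,r}s(w_q)\Big]\to0,
\]
uniformly for $w_1,\dots,w_p$ in compact subsets of $\mathbb C\setminus\R$. Then $\sum_j\delta_{x_j}$ converges in law, for the vague topology, to the $\mathrm{Sine}_\beta$ process of intensity $1/\pi$.
\end{lemma}

\begin{lemma}\label{aSine}
For $\beta=1,2,4$, the $\mathrm{Sine}_\beta$ process is ergodic, and \eqref{K} holds.
\end{lemma}

\begin{proof}
Let $\varrho_q$ be the $q$-point correlation function at unit intensity. We use the classical determinantal and Pfaffian formulas \cite{Forrester,Mehta}, which have three consequences.
\begin{itemize}
\item The correlation functions factorize when two groups of points are moved apart, so the process is mixing.
\item On each chamber where the points are ordered, $\varrho_q$ agrees with an entire function all of whose derivatives are bounded on $\R^q$.
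\item This entire function is the locally uniform limit, on $\mathbb C^q$, of the corresponding rescaled function for the circular ensemble.
\end{itemize}

Let $\Delta$ denote the Vandermonde determinant. For the circular ensemble with $N$ points, the $m$-point function is a constant multiple of
\[
|\Delta(e^{i\theta_1},\dots,e^{i\theta_m})|^\beta\ \E\prod_{a=1}^m|P(e^{i\theta_a})|^\beta,
\]
where $P$ is the characteristic polynomial of the ensemble with $N-m$ points. By H\"older's inequality and rotation invariance, the expectation is largest when the $\theta_a$ coincide. Its value there is given by the Morris integral \cite{Forrester},
\[
\int_{[0,2\pi]^M}\prod_j|1-e^{i\theta_j}|^{2a}\,|\Delta(e^{i\theta})|^{\beta}\,\frac{d\theta}{(2\pi)^M}
=\prod_{j=0}^{M-1}\frac{\Gamma(1+2a+j\beta/2)\,\Gamma(1+(j+1)\beta/2)}{\Gamma(1+a+j\beta/2)^2\,\Gamma(1+\beta/2)},
\]
with $M=N-m$ and $a=m\beta/2$. The product telescopes. Put $\Gamma_j=\Gamma(1+j\beta/2)$ and $\theta=2\pi s/N$, and let $N\to\infty$. Since Taylor coefficients converge, we get
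\begin{equation}\label{fuse}
\varrho_m(s)\le A_m|\Delta(s)|^\beta,\qquad\varrho_m(s)=A_m|\Delta(s)|^\beta+O(|s|^{\nu+1}),
\end{equation}
where
\[
A_m=(\pi\beta)^\nu\,\Gamma_1^m\prod_{j=0}^{m-1}\frac{\Gamma_j}{\Gamma_{m+j}} .
\]

Lebesgue measure on $\cH_m$ induces the measure $w_m|\Delta(s)|^\beta ds$ on ordered eigenvalues. Mehta's integral gives
\[
w_m=(2\pi)^{\nu/2}\,m!\,\Gamma_1^m\Big/\prod_{j=1}^m\Gamma_j .
\]
In the coordinates $EI+B$, Lebesgue measure on $\cH_m$ is $\sqrt m\,dE\,dB$. A direct substitution shows that $\sqrt m\,A_m/w_m=\kappa$.

At intensity $\rho$, the constant $A_m$ is multiplied by $\rho^{m+\nu}=\rho^{d+1}$. By \eqref{fuse}, the mean sum of $\alpha_\eps(B)$ over all $m$-element subsets of the process, per unit length, lies between $\kappa\rho^{d+1}-C\eps$ and $\kappa\rho^{d+1}$. This gives the upper bound in \eqref{K}.

For the lower bound, a subset with $\|B\|\le\eps$ and $T\le\delta^{-2}$ is a cluster, and its cutoff $\chi$ equals one. Moreover
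\[
\mathbf 1\{T>\delta^{-2}\}\le\sum_j\min(1,\delta^2/s_j^2),
\]
where the $s_j$ are the positions of the other points relative to the centre.

Apply \eqref{fuse} with $m+1$ in place of $m$. It shows that $\varrho_{m+1}$ vanishes to order at least $\nu$ when its first $m$ arguments coincide. Together with the bounds on the derivatives, this gives $\varrho_{m+1}\le C\eps^\nu$ whenever these $m$ arguments lie within $\eps$ of their centre, uniformly in the last argument. The discarded subsets therefore have mean weight at most
\[
C\eps^{-d}\eps^{m-1}\eps^\nu\int_\R\min(1,\delta^2/s^2)\,ds\le C\delta
\]
per unit length. This completes the proof.
\end{proof}

\end{document}
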